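# A Short Proof of the Virtue of Complexity in the Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didisheim, Ke, Kelly, and Malamud (2022) state that, under optimal shrinkage, the out-of-sample $R^2$ and Sharpe ratio of a mis-specified panel ridge regression are strictly increasing and concave in the fraction of signals used. We give a short, self-contained proof of strict monotonicity. It uses one random matrix limit and three tangent lines, and it removes their restriction on the covariance of signals across assets. The concavity assertion is false. With their shrinkage rule, the $R^2$ is never concave. For nearly isotropic cross-sections, the Sharpe ratio is concave when predictability is moderate, but need not be when it is strong.

**Keywords:** Portfolio choice, ridge regression, random matrix theory, mis-specification

**JEL:** C3, C58, G11, G12

## 1 Introduction

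Adding signals to a return prediction model improves its approximation of expected returns, but leaves less data per parameter. The *virtue of complexity* is the claim that, with suitable shrinkage, the first effect always wins. Kelly, Malamud, and Zhou (2024, henceforth KMZ) formulate it for one asset. Didisheim, Ke, Kelly, and Malamud (2022, henceforth DKKM) extend it to a panel.

Theorem 5 of DKKM concerns a model that uses a fraction $q$ of the true signals. It assumes that signals are well mixed, that included and omitted signals are nearly uncorrelated, and that the cross-asset signal covariance matrix $\Sigma$ has a small Herfindahl index. It concludes that, at their shrinkage level $z_*$, the limiting $R^2$ and Sharpe ratio are strictly increasing and concave in $q\in[0,1]$.

We prove both monotonicity assertions for every $\Sigma$. **The concavity assertions cannot be proved, because both are false as stated.** For example, take identity covariance matrices, unit signal strength, and as many true signals as observations. For any number of assets,
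$$R^2(q)=\frac{3-\sqrt{9-4q}}{4},$$
which is strictly convex. DKKM's own limit formulas give the same curve. We replace these assertions with correct statements about curvature.

Two observations shorten the proof. First, the whole estimation error is one directional derivative of one resolvent trace. This replaces the term-by-term expansions in DKKM's Appendices H and I. Second, the resulting formulas are tangent lines to three functions of known curvature, so their derivatives can be signed by inspection. DKKM instead treat $\Sigma$ as approximately scalar and reduce monotonicity to their inequality (249), which they check through an expansion for large complexity. We use none of their lemmas. Our only outside probabilistic tools are the Efron–Stein inequality and a standard bound on the norm of a random matrix.

Besides KMZ and DKKM, the closest work is Nakkiran et al. (2021, Theorem 3), who prove that optimally tuned ridge risk is monotone in model size for isotropic Gaussian data. Wu and Xu (2020) and Patil and Du (2023) study monotonicity in the ratio of dimension to sample size. Dörsek (2026) obtains a virtue of complexity in a different, infinite-dimensional model with vanishing shrinkage.

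Our random matrix step uses established ideas: the leave-one-out method (Silverstein and Bai, 1995; Rubio and Mestre, 2011), differentiation of resolvent limits (Dobriban and Wager, 2018), and the treatment of omitted signals as noise (Hastie et al., 2022). The limits in Proposition 1 are DKKM's in different coordinates. Related formulas for correlated samples appear in Atanasov et al. (2024) and Moniri and Hassani (2024). To our knowledge, the tangent-line argument and the correction of concavity are new.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendices A–C contain the complete proof of the main theorem. Appendix D proves two supplements, on curvature and on exactly optimized shrinkage.

## 2 Environment

We work in DKKM's model, with returns already normalized by the noise covariance.

### 2.1 Assumptions on the Data

**Assumption 1.** *The number of assets $N$ and the positive definite matrix $\Sigma\in\mathbb R^{N\times N}$ are fixed, and*
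$$R_{t+1}=S_t\beta+\varepsilon_{t+1},\qquad S_t=\Sigma^{1/2}X_t\Psi^{1/2}\in\mathbb R^{N\times P}.$$
*The families $X$, $\beta$, and $\varepsilon$ are centered and mutually independent. Furthermore:*

- *The entries of all the $X_t$ are independent, with unit variance and uniformly bounded fourth moments.*
- *The coordinates of $\beta$ are independent, with variance $b_{*,P}/P$ and fourth moments $O(P^{-2})$, where $b_{*,P}\to b_*>0$.*
- *The $\varepsilon_t$ are i.i.d., with covariance $I_N$ and finite fourth moments.*

We have made explicit the independence of coordinates that underlies DKKM's Lemmas 3 and 5.

### 2.2 The Mis-specified Model

The econometrician observes $T$ periods and only the first $P_1$ columns $S_t^{(1)}$ of $S_t$. Partition $\beta$ and $\Psi$ accordingly and put $n=NT$. Limits are taken as $T\to\infty$, with $P/n\to c>0$ and $P_1/P\to q\in(0,1]$.

**Assumption 2.** *The matrices $\Psi$ are positive definite and uniformly bounded. The eigenvalue distribution of $\Psi_{1,1}$ converges to a law $\mu$ on $(0,\infty)$ that does not depend on $q$. Also, $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})=o(P)$.*

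For $z>0$, the ridge estimator is
$$\hat\beta=\Big(zI+\frac1n\sum_t S_t^{(1)\top}S_t^{(1)}\Big)^{-1}\frac1n\sum_tS_t^{(1)\top}R_{t+1}.$$
In a new period $(S,R)$, the vector $\hat\pi=S^{(1)}\hat\beta$ is both the forecast and the portfolio. With moments conditional on $\beta$ and the training sample, define
$$R^2(z;q)=\operatorname{plim}\Big(1-\frac{E\|R-\hat\pi\|^2}{E\|R\|^2}\Big),\qquad SR(z;q)=\operatorname{plim}\frac{E[\hat\pi^\top R]}{\sqrt{\operatorname{Var}(\hat\pi^\top R)}}.$$
Both are set to zero at $q=0$.

Replacing $(\Psi,\beta,z)$ by $(b_*\Psi,\beta/\sqrt{b_*},b_*z)$ changes neither returns nor forecasts. **We therefore normalize $b_*=1$.** With $\psi=\int x\,d\mu$, DKKM's shrinkage rule, their equation (28), becomes
$$z_*(q)=c\big(1+(1-q)\psi\gamma_*\big),\qquad \gamma_*=\frac{\operatorname{tr}\Sigma^2}{\operatorname{tr}\Sigma}.\tag{1}$$

The Herfindahl index $H(\Sigma)=\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$ satisfies
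$$\Big\|\Sigma-\frac{\operatorname{tr}\Sigma}{N}I\Big\|_F^2=(\operatorname{tr}\Sigma)^2\Big(H(\Sigma)-\frac1N\Big).\tag{2}$$
Its minimum is thus $1/N$, attained exactly when $\Sigma$ is scalar. Our main theorem places no condition on it. In the supplements, "$H(\Sigma)$ is sufficiently small" means that $H(\Sigma)-1/N$ is below a positive threshold depending on $N$, $\operatorname{tr}\Sigma$, $c$, and $\mu$. This is the small eigenvalue dispersion invoked in DKKM's proof.

## 3 Theoretical Properties of Ridge Forecasts and Portfolios

### 3.1 Out-of-sample performance

Let $\sigma_1,\dots,\sigma_N$ be the eigenvalues of $\Sigma$, and define
$$g(\kappa)=\int\frac{x^2}{x+\kappa}\,d\mu(x),\qquad h=\frac1g,\qquad \phi(\xi)=\Big(\frac1N\sum_{i}\frac1{\sigma_i^{-1}+\xi}\Big)^{-1}.\tag{3}$$
The function $g$ is decreasing and convex, while $h$ and $\phi$ are increasing and concave (Lemma 1). Note that $\phi(0)=N/\operatorname{tr}\Sigma$ and $\phi'(0)/\phi(0)=\gamma_*$. We write
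$$f[a;b]=f(a)+f'(a)(b-a)$$
for the tangent line to $f$ at $a$, evaluated at $b$.

**Proposition 1.** *Let $z>0$ and $q\in(0,1]$. Let $(\xi,\kappa)$ be the unique positive solution of*
$$\kappa=z\phi(\xi),\qquad z\xi=cq\big(\psi-g(\kappa)\big),\tag{4}$$
*and let $(\rho,\lambda)$ be the unique solution of the linear system*
$$\rho=q\,g[\kappa;\lambda],\qquad \lambda=c\,\phi[\xi;\psi-\rho].\tag{5}$$
*Then*
$$R^2=\frac{q\,g[\kappa;\lambda]}{\psi+\phi(0)},\qquad SR=\bigg(H(\Sigma)+\Big(\frac1{\operatorname{tr}\Sigma}+\psi H(\Sigma)\Big)\frac{h[\kappa;\lambda]}{q}\bigg)^{-1/2}.\tag{6}$$
*Moreover, $\psi-\rho\ge0$, and $\psi-\rho\ge\xi$ whenever $z\ge c$.*

Here $\rho$ is the part of the predictable variance $\psi$ that the forecast captures. The number $\kappa$ is the effective shrinkage. The number $\lambda$ is the effective noise level, which includes the uncaptured variance $\psi-\rho$.

### 3.2 The Virtue of Complexity

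**Theorem 2 (Virtue of Complexity).** *Under Assumptions 1 and 2, for every $\Sigma$, both $R^2(z_*(q);q)$ and $SR(z_*(q);q)$ are continuous and strictly increasing on $[0,1]$.*

*Moreover, $R^2(z_*(q);q)/q$ is strictly increasing on $(0,1]$. In particular, $R^2(z_*(q);q)$ is never concave on $[0,1]$.*

An omitted signal acts as noise in the estimation of every included coefficient. Including it adds its own predictive content and also lowers $\lambda$, which makes the other signals easier to learn. This is why the $R^2$ grows faster than proportionally.

### 3.3 Curvature

The mechanism is especially clear when $\Sigma=\sigma I$. Put $K=\psi+1/\sigma$ and $r=R^2(z_*(q);q)$. In this case $\lambda=\kappa$, by (13) below, and Proposition 1 reduces to
$$q=Q(r):=Kr\,h\big(cK(1-r)\big),\qquad SR=\sqrt{\frac{Nr}{1+r}}.\tag{7}$$
Because $h$ is increasing and concave, $Q$ is strictly concave. It vanishes at zero and exceeds one at $\psi/K$, which is an upper bound for $r$. Hence $r$ is the inverse of the increasing branch of $Q$, and is increasing and convex. The example in the introduction is $Q(r)=2r(3-2r)$.

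**Proposition 3 (Curvature).** *Let $\Sigma=\sigma I$ and $z=z_*(q)$.*

*(i) The $R^2$ is strictly convex in $q$.*

*(ii) If $R^2\le1/5$ at $q=1$, the Sharpe ratio is strictly concave on $[0,1]$. It remains so for all $\Sigma$ with the same trace and sufficiently small $H(\Sigma)$.*

*(iii) If $\sigma=c=1$ and $\Psi=6I$, the Sharpe ratio is strictly convex near $q=1$, for every $N$.*

### 3.4 Exactly Optimal Shrinkage

For non-scalar $\Sigma$, DKKM derive rule (1) from an approximation, their equation (227). One could therefore also read "optimal shrinkage" as exact maximization over $z$. Monotonicity holds under this reading too.

**Proposition 4.**

*(i) If $\Sigma$ is scalar, $z_*(q)$ maximizes both $R^2(z;q)$ and $SR(z;q)$.*

*(ii) For every $\Sigma$, $\sup_{z>0}R^2(z;q)$ is strictly increasing on $[0,1]$.*

*(iii) If $H(\Sigma)$ is sufficiently small, $\sup_{z>0}SR(z;q)$ is strictly increasing on $[0,1]$.*

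By part (i), the counterexamples to concavity apply under either reading. They have $H(\Sigma)=1/N$ with $N$ arbitrary, so they meet the smallness hypothesis.

## 4 Conclusion

The monotonicity in DKKM's theorem holds for every cross-asset covariance matrix, and it follows from the curvature of three explicit functions. The claim of diminishing returns needs correction. Forecast accuracy has increasing returns to complexity. The Sharpe ratio can still be concave, because at moderate predictability it behaves like the square root of the $R^2$.

## A Preliminary Calculations

We use two published inequalities.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $f$ is a square-integrable function of independent variables and $f_t$ does not depend on the $t$-th variable, then $\operatorname{Var}f\le\sum_tE(f-f_t)^2$.
- **Norm bound** (Latała, 2005, Theorem 2). An $n\times P$ matrix $X$ with independent centered entries and uniformly bounded fourth moments satisfies $E\|X\|=O(\sqrt n+\sqrt P)$.

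**Lemma 1.** *We have $g'<0<g''$, while $h$ and $\phi$ are concave with positive derivatives. For $q\in[0,1]$ and $z>0$, equations (4)–(5) have a unique solution with $\xi\ge0$, and it is smooth in $(q,z,\Sigma)$. The value $\xi$ is increasing in $q$ and non-increasing in $z$, and*
$$\theta:=-cq\,g'(\kappa)\phi'(\xi)\in[0,1).$$

*Proof.* Both $g$ and $1/\phi$ have the form $f(a)=\int(x+a)^{-1}d\nu(x)$ for a positive measure $\nu$. Thus $f'<0<f''$. Cauchy–Schwarz gives $2(f')^2\le ff''$, which says that $(1/f)''\le0$.

Since $\psi-g(\kappa)=\kappa\int x(x+\kappa)^{-1}d\mu$, system (4) is equivalent to
$$\frac{\xi}{\phi(\xi)}=cq\int\frac{x}{x+\kappa}\,d\mu,\qquad\kappa=z\phi(\xi).\tag{8}$$
The left side equals $N^{-1}\sum_i\xi/(\sigma_i^{-1}+\xi)$, which rises from 0 to 1 with positive derivative. The right side is non-increasing in $\xi$ and tends to zero. This gives existence, uniqueness, and the monotonicity of $\xi$. The implicit function theorem gives smoothness.

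Next, $-g'(\kappa)=\int x^2(x+\kappa)^{-2}d\mu\le\int x(x+\kappa)^{-1}d\mu$, so (8) gives $\theta\le\xi\phi'(\xi)/\phi(\xi)$. This is less than one, because $\phi[\xi;0]\ge\phi(0)>0$. Finally, the linear system (5) has determinant $1-\theta\neq0$. ∎

**Lemma 2.** *Let $w$ be a centered vector with uniformly bounded fourth moments, made of independent blocks of length at most $N$. Then $\operatorname{Var}(w^\top Aw)\le C\|A\|_F^2$ for deterministic $A$. If the entries are independent with unit variance, then*
$$\operatorname{Var}(w^\top Aw)=\operatorname{tr}(AA^\top+A^2)+\sum_j(Ew_j^4-3)A_{jj}^2.$$

*Proof.* Replace $A$ by its symmetric part. The block terms $w_j^\top A_{jk}w_k$ with $j\le k$ are pairwise uncorrelated. Summing their variances gives both claims. ∎

Write $\Phi=\Psi_{1,1}$ and $Z_t=X_t^{(1)}\Phi^{1/2}$, where $X_t^{(1)}$ consists of the first $P_1$ columns of $X_t$. The next lemma is the only random matrix limit we need.

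**Lemma 3.** *For every $z>0$ and positive definite $\Sigma$, the matrix $G=(zI+n^{-1}\sum_tZ_t^\top\Sigma Z_t)^{-1}$ satisfies $n^{-1}\operatorname{tr}(\Phi G)\to\xi$ in probability.*

*Proof.* Let $A$ be deterministic with bounded norm. Put $\omega(A)=n^{-1}E\operatorname{tr}(\Phi AG)$ and $\xi_n=\omega(I)$.

Let $G_t$ be $G$ with period $t$ deleted. The difference $G_t-G$ has rank at most $N$ and norm at most $1/z$. Deleting a period therefore changes $n^{-1}\operatorname{tr}(\Phi AG)$ by $O(1/n)$, and by Efron–Stein its variance is $O(1/n)$. Applying Lemma 2 conditionally on $G_t$ now gives, uniformly in $t$,
$$n^{-1}Z_tAG_tZ_t^\top=\omega(A)I_N+O_{L^2}(n^{-1/2}).\tag{9}$$

The Woodbury identity gives $GZ_t^\top\Sigma=G_tZ_t^\top(\Sigma^{-1}+n^{-1}Z_tG_tZ_t^\top)^{-1}$. Inserting this into $A=AGG^{-1}$ yields
$$\operatorname{tr}A=z\operatorname{tr}(AG)+\sum_t\operatorname{tr}\Big[n^{-1}Z_tAG_tZ_t^\top\big(\Sigma^{-1}+n^{-1}Z_tG_tZ_t^\top\big)^{-1}\Big].$$
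The map $B\mapsto(\Sigma^{-1}+B)^{-1}$ is bounded and Lipschitz on positive semidefinite matrices. By (9), each summand thus has expectation $N\omega(A)/\phi(\xi_n)+O(n^{-1/2})$. Hence
$$n^{-1}\operatorname{tr}A=n^{-1}E\operatorname{tr}\big[(zI+\Phi/\phi(\xi_n))AG\big]+o(1).$$
Choose $A=(zI+\Phi/\phi(\xi_n))^{-1}\Phi$. The right side becomes $\xi_n+o(1)$, so every limit point of the bounded sequence $\xi_n$ solves (8). Thus $\xi_n\to\xi$, and the variance bound finishes the proof. ∎

## B Proof of Proposition 1

Pad $\hat\beta$ with zeros to length $P$, and put
$$e_n=\hat\beta^\top\Psi\beta,\qquad M_n=(\hat\beta-\beta)^\top\Psi(\hat\beta-\beta).$$

**Step 1: Reduction to traces.** Stack the included and omitted training signals into matrices $\mathbf S_1$ and $\mathbf S_2$ with $n$ rows. With $G=(zI+\mathbf S_1^\top\mathbf S_1/n)^{-1}$, the error in the included coordinates is
$$\hat\beta^{(1)}-\beta^{(1)}=-zG\beta^{(1)}+n^{-1}G\mathbf S_1^\top(\mathbf S_2\beta^{(2)}+\varepsilon).$$
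By the norm bound, each of $e_n$, $M_n$, and $\beta^\top\Psi\beta$ has the form $n^{-1}w^\top Aw$. Here $w=(\sqrt P\beta,\varepsilon)$, and $A$ is a function of $X$ with $\|A\|=O_p(1)$. By Lemma 2, each is within $o_p(1)$ of its expectation given $X$, which is a normalized trace. In particular, $\beta^\top\Psi\beta\to\psi$.

In these traces we may set $\Psi_{1,2}=0$. By Assumption 2, doing so changes $\Psi$ by $o(\sqrt n)$ in Frobenius norm. Among matrices of bounded norm, this closeness is preserved by:

- sums, products, and passage to blocks;
- square roots, by uniform polynomial approximation;
- ridge inverses, by the identity $G-\tilde G=G(\tilde G^{-1}-G^{-1})\tilde G$.

By Cauchy–Schwarz, the normalized traces then change by $o_p(1)$.

Once $\Psi_{1,2}=0$, the matrix $G$ is that of Lemma 3 and $\mathbf S_2$ is independent of $\mathbf S_1$. The one trace involving $\mathbf S_2$ is a quadratic form in the omitted entries of $X$, whose matrix has Frobenius norm $O_p(1/n)$. By Lemma 2, we may replace $\mathbf S_2\mathbf S_2^\top/P$ in it by its mean $(\operatorname{tr}\Psi_{2,2}/P)\,I_T\otimes\Sigma$.

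Put $m=(1-q)\psi=\lim\operatorname{tr}\Psi_{2,2}/P$. By Lemma 3 and (4),
$$e_n=P^{-1}\operatorname{tr}\big(\Phi(I-zG)\big)+o_p(1)\ \to\ e:=q\psi-z\xi/c=qg(\kappa).\tag{10}$$
Likewise,
$$M_n=m+\frac1n\operatorname{tr}(\Phi GDG)+o_p(1),\qquad D=\frac{z^2}cI+\frac1n\sum_tZ_t^\top(\Sigma+m\Sigma^2)Z_t.\tag{11}$$

**Step 2: One derivative.** For $s$ near zero, $f_n(s)=n^{-1}\operatorname{tr}\big(\Phi(G^{-1}+sD)^{-1}\big)$ is the trace in Lemma 3 with parameters
$$z_s=z+sz^2/c,\qquad\Sigma_s=\Sigma+s(\Sigma+m\Sigma^2).$$
It therefore converges in probability to the corresponding root $\xi_s$, which is smooth in $s$. Each $f_n$ is convex, so $f_n'(0)$ lies between left and right difference quotients and converges to $\partial_s\xi_s|_{s=0}$. Since $f_n'(0)=-n^{-1}\operatorname{tr}(\Phi GDG)$,
$$M_n\to M:=m-\partial_s\xi_s|_{s=0}.$$
Clearly $M\ge0$. If $z\ge c$, then $D\succeq G^{-1}$, and (11) gives $M\ge\xi$.

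To compute $M$, differentiate (4) at $s=0$. The value $\phi$ is the harmonic mean of the numbers $\sigma_{i,s}^{-1}+\xi_s$, whose derivatives are
$$-(\sigma_i^{-1}+m)+(m-M)=-(\sigma_i^{-1}+\xi)-(M-\xi).$$
Its total derivative is therefore $-\phi(\xi)-\phi'(\xi)(M-\xi)=-\lambda/c$, where we define $\lambda=c\,\phi[\xi;M]$. The first equation in (4) gives $\partial_s\kappa=(z/c)(\kappa-\lambda)$. The second, after division by $z$, gives
$$z\xi/c+m-M=qg'(\kappa)(\lambda-\kappa).$$
Since $z\xi/c+m=\psi-qg(\kappa)$, this says that $\psi-M=q\,g[\kappa;\lambda]$. Thus (5) holds with $\rho=\psi-M$.

**Step 3: The new period.** Put $u=\Psi^{1/2}\hat\beta$ and $v=\Psi^{1/2}\beta$, with the original $\Psi$. We have shown that
$$\|v\|^2\to\psi,\qquad u^\top v\to e,\qquad\|u\|^2\to\ell:=2e-\rho=e^2\,h[\kappa;\lambda]/q.$$
The formula for $R^2$ follows from $E\|R\|^2=N+\|v\|^2\operatorname{tr}\Sigma$ and $E\|R-\hat\pi\|^2=N+M_n\operatorname{tr}\Sigma$.

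With $X,\varepsilon$ now denoting the new draws, the portfolio return is $u^\top X^\top\Sigma Xv+u^\top X^\top\Sigma^{1/2}\varepsilon$. Its mean is $u^\top v\operatorname{tr}\Sigma$, and its two terms are uncorrelated. Lemma 2 with $A=\Sigma\otimes uv^\top$ shows that its variance is
$$\operatorname{tr}(\Sigma^2)\big(\|u\|^2\|v\|^2+(u^\top v)^2\big)+\|u\|^2\operatorname{tr}\Sigma+O\big(\|u\|^2\max_kv_k^2\big).$$
The last term vanishes in probability, because $\sum_kEv_k^4=O(1/P)$. Taking limits gives (6). ∎

## C Proof of Theorem 2

Put $U=g[\kappa;\lambda]=\rho/q$ and $V=h[\kappa;\lambda]$. By concavity, $\lambda\ge c\phi(\psi-\rho)>0$ and $V\ge h(\lambda)>1/\psi$. In view of (6), it suffices to show that $U$ increases and $V$ decreases.

Dots denote derivatives in $q$ along a smooth path $z=z(q)$. We evaluate $g,h$ and their derivatives at $\kappa$, and $\phi$ and its derivatives at $\xi$.

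**Lemma 4.** *Suppose that $\rho>0$, $(\lambda-\kappa)\dot\kappa\ge0$, and $(\psi-\rho-\xi)\dot\xi\ge0$. Then $\dot U>0>\dot V$.*

*Proof.* The derivative of $f[a;b]$ is $f''(a)(b-a)\dot a+f'(a)\dot b$. Applying this to the three tangent lines gives
$$\dot U\ge g'\dot\lambda,\qquad\dot V\le h'\dot\lambda,\qquad\dot\lambda\le-c\phi'\,(U+q\dot U).$$
Substituting the first inequality into the third gives $(1-\theta)\dot\lambda\le-c\phi'U<0$. So $\dot\lambda<0$, and the first two inequalities give the claim. ∎

We check these hypotheses along a line $z=c(1+(1-q)\psi\gamma)$. Put
$$\alpha=\phi-\xi\phi'>0,\qquad\Delta=\gamma\alpha-\phi'.$$
Equations (4) and (5) give
$$\begin{aligned}\kappa&=z\alpha+cq\phi'\,(\psi-g),\\ \lambda&=c\alpha+c\phi'\,(\psi-qg)+\theta(\lambda-\kappa),\\ \dot\kappa&=\dot z\alpha+\phi'\tfrac{d}{dq}(z\xi)=\dot z\alpha+c\phi'\,(\psi-g)+\theta\dot\kappa.\end{aligned}\tag{12}$$
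Subtract the second equation from the first, and put $\dot z=-c\psi\gamma$ in the third:
$$(1-\theta)(\kappa-\lambda)=c(1-q)\psi\Delta,\qquad(1-\theta)\dot\kappa=-c(\psi\Delta+\phi'g).\tag{13}$$

Now take $\gamma=\gamma_*=\phi'(0)/\phi(0)$. Then $\Delta$ vanishes at $\xi=0$, and $d\Delta/d\xi=-(1+\gamma\xi)\phi''\ge0$. Hence $\Delta\ge0$.

By (13), $\lambda\le\kappa$ and $\dot\kappa<0$. It follows that $\rho\ge qg>0$ for $q>0$. Since $z\ge c$, Proposition 1 gives $\psi-\rho\ge\xi$. Since $z$ decreases in $q$, Lemma 1 gives $\dot\xi\ge0$.

Lemma 4 therefore applies throughout $(0,1]$, and $R^2/q$, $R^2$, and $SR$ are positive and strictly increasing there. By Lemma 1, $U$ and $V$ extend continuously to $q=0$, so $R^2$ and $SR$ tend to zero. Finally, a concave function $f$ with $f(0)=0$ has $f(q)/q$ non-increasing. Thus $R^2$ is not concave. ∎

## D Proofs of Propositions 3 and 4

**Proof of Proposition 3.** For $\Sigma=\sigma I$ we have $\phi(\xi)=1/\sigma+\xi$ and $\Delta=0$. By (13) and (5), $\kappa=\lambda=c(K-\rho)$ and $\rho=qg(\kappa)$. Together with (6), this gives (7).

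(i) We have $Q''=K(-2cKh'+c^2K^2rh'')<0$ and $Q'=1/\dot r>0$. Hence $\ddot r=-Q''/(Q')^3>0$.

(ii) Differentiating (7) twice shows that, for $q>0$, the second derivative of $SR$ has the sign of
$$-\frac{rQ''}{Q'}-\frac{1+4r}{2+2r}.\tag{14}$$
Put $\tau=r/(1-r)\le1/4$ and $\eta=\kappa h'/h=-\kappa g'/g\in(0,1)$. The bound $\kappa g''\le-2g'$ gives $-\kappa^2h''/h\le2\eta(1-\eta)$. Since $cKr=\tau\kappa$,
$$-\frac{rQ''}{Q'}\le\frac{2\tau\eta\,\big(1+\tau(1-\eta)\big)}{1-\tau\eta}\le\frac{2\tau}{1-\tau}=\frac{2r}{1-2r}.$$
So (14) is negative when $12r^2+2r<1$, which holds for $r\le1/5$.

For general $\Sigma$, Lemma 1 and (6) give $SR=\sqrt q\,F(q,\Sigma)$, with $F$ smooth and positive up to $q=0$. Thus
$$q^{3/2}\,\frac{d^2SR}{dq^2}=-F/4+qF_q+q^2F_{qq}$$
is jointly continuous in $(q,\Sigma)$. At $\Sigma=\sigma I$ it is negative on the compact interval $[0,1]$, so it stays negative for nearby $\Sigma$. Now apply (2).

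(iii) Here $Q(r)=7r(13-7r)/36$, and $q=1$ corresponds to $r=4/7$. At this point (14) equals $8/5-23/22>0$. ∎

**Proof of Proposition 4.** Stars denote values at $z_*(q)$.

(i) For any $z$, equation (5) and the convexity of $g$ give $\lambda=c(K-\rho)$ and $\rho\le qg(\lambda)$. The function $p\mapsto p-qg(c(K-p))$ is concave, zero at $\rho_*$, and positive at $\psi$. It is therefore positive on $(\rho_*,\psi]$, which forces $\rho\le\rho_*$. Then $\lambda\ge\lambda_*$ and $V\ge h(\lambda)\ge h(\lambda_*)=V_*$.

(ii) From any point $(q_0,z_0)$ with $\rho>0$ and $q_0<1$, we construct a path on $[q_0,1]$ along which $U$ increases and $V$ decreases.

While $\lambda>\kappa$, hold $\xi$ fixed. Equation (8) then defines $\kappa$ as a smooth increasing function of $q$, and we take $z=\kappa/\phi(\xi)$. Lemma 4 applies, and $\rho=qU$ stays positive because it is increasing.

If $\lambda\le\kappa$ occurs at some $q<1$, possibly $q_0$, switch at the first such point to the line $z=c(1+(1-q)\psi\gamma)$ through it. By (13), $\Delta\ge0$ there, so $\gamma>0$. Along this line $\xi$ increases, so $\Delta$ stays nonnegative. The argument following (13) then applies unchanged.

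Since $\rho_*>0$, it follows that $\sup_zU$ is positive and non-decreasing in $q$. Hence $q\sup_zU$ is strictly increasing.

(iii) The same paths show that $\inf\{V:z>0,\ \rho>0\}$ is non-increasing in $q$, and this infimum is at least $1/\psi$. By (6), it remains to show that every $z$ with $\rho\le0$ has $V\ge V_*$.

Let $\kappa_0=c\,\phi[0;\psi]$, the value of $\kappa_*$ at $q=0$. Cauchy–Schwarz gives $\phi'\ge1$, so (13) yields $\dot\kappa_*\le-cg(\kappa_*)\le-cg(\kappa_0)$. Therefore
$$\kappa_*\le\kappa_0-cq\,g(\kappa_0).$$

Now suppose that $\rho\le0$. Put $\zeta=\min(\xi,\psi)$ and $\delta=\max_{[0,\psi]}|\phi''|$. By (8), $\zeta/\phi(\psi)\le\zeta/\phi(\zeta)\le\xi/\phi(\xi)\le cq$. Hence
$$\lambda\ge c\,\phi[\xi;\psi]\ge c\,\phi[\zeta;\psi]\ge\kappa_0-c\delta\psi\zeta\ge\kappa_0-c^2q\,\delta\psi\phi(\psi).$$
Thus $\lambda\ge\kappa_*$ provided that $c\delta\psi\phi(\psi)\le g(\kappa_0)$. This condition does not involve $q$. It holds strictly at scalar $\Sigma$, where $\delta=0$, and so by (2) it holds whenever $H(\Sigma)$ is sufficiently small. Under it,
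$$V\ge h(\lambda)\ge h(\kappa_*)\ge V_*,$$
where the last step uses $\lambda_*\le\kappa_*$. ∎
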